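\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\ol}{\overline}
\newcommand*{\ul}{\underline}

\title{A rating that mixes cost with quality can make a search market competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price signalling is known to overturn the Diamond paradox if better firms happen to have lower costs. This paper shows that a public rating can create that link where it does not exist. Let each firm display one number, a weighted average of its marginal cost and its quality. Suppose that cost and quality have a bounded positive density on a compact convex set, with any correlation, and that the search cost is below an explicit threshold. Then symmetric D1 equilibria exist, and in all of them consumers obtain the entire first-best surplus, up to a loss that vanishes linearly in the weight on quality and exponentially in the number of firms. Above the threshold, no rating achieves this. For any fixed number of firms, and under regularity conditions, the paper also finds all prices that ratings can induce as the search cost and the differences between firms vanish together. The monopoly price is the only one exactly when no firm is both cheaper and better than another.

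Keywords: Diamond paradox, price signalling, information design, ratings, consumer search.

JEL classification: D82, D83, L13, L15.
\end{abstract}

A firm can raise its price a little without losing customers to its rivals if the customers must pay to see another price. \cite{diamond1971} showed that this pushes prices to the monopoly level, however many firms there are. \cite{heinsalu2018} found a way out that needs neither costless searchers nor taste shocks. If quality is hidden and the better of two firm types has the lower cost, then a high price is bad news about quality, and prices end up close to the cost of the worse type. That argument rests on a feature of technology which many markets lack, since quality is often expensive to produce.

This paper asks whether the same force can be put to work in other markets, and how far it can then lower prices. The starting point is that consumers interpret a price in the light of whatever else they know about the firm. What matters is therefore the relation between cost and quality \emph{conditional on public information}, and this relation can be designed.

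Suppose that an agency measures each firm's marginal cost $c$ and quality $q$, both in money, and has the firm display the index
\[
R=(1-w)c+wq,\qquad 0<w<1.
\]
The agency does not observe or restrict prices, and makes no payments. A consumer sees the index only when visiting the firm, so it saves no search. Among firms with the same index, however, lower cost means higher quality, whatever the correlation in the population. A firm that asks a high price suggests that it owes its index to its cost.

The first main result (Theorem~\ref{thm:first}) concerns symmetric equilibria that satisfy the D1 criterion, in markets where cost and quality have a bounded positive density on a compact convex set. Such equilibria exist under the index, and prices reveal quality in all of them. If the search cost is below an explicit threshold, $w$ is small and firms are numerous, then every equilibrium gives consumers almost the whole first-best surplus. They do almost as well as if they could see quality and buy at marginal cost. The same index works for all such type distributions and all the demand curves considered, so the agency need not know either. The threshold is sharp: above it, consumer surplus stays away from the first best under every rating and for every number of firms.

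The weight $w$ acts like a bargaining weight (Proposition~\ref{prop:share}). Firms make take-it-or-leave-it offers, but in a large market a firm keeps at most about a share $w$ of the surplus from a match, provided its index could also belong to a firm not worth buying from. Publishing quality, which is the case $w=1$, brings back monopoly markups (Proposition~\ref{prop:observe}).

The second main result (Theorem~\ref{thm:range}) covers any number of firms, and type distributions that need not have a density or a convex support. Under regularity conditions on demand and on atoms of the cost distribution, it describes the limit as the search cost $s$ and the differences between firms shrink at the same rate. Measure market power by the Lerner index times the elasticity of demand, which is $0$ under Bertrand competition and $1$ under monopoly. The lowest value that ratings can induce is
\[
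\max\left\{0,\;1-\frac{I^*}{s}\right\},
\]
where $I^*$ is the expected gap between a firm's quality and the worst quality found at a weakly higher cost. Each value strictly between this bound and $1$ is the limit of all equilibria under some rating. The Diamond paradox therefore withstands all ratings exactly when no firm type is both cheaper and better than another.

\subsubsection*{Literature}
The closest paper is \cite{heinsalu2018}, which has two firms, two types with negatively related cost and quality, and a price grid. The idea that signalling by a low price can defeat search costs is due to that paper. It also notes that observable quality raises prices, and suggests that a regulator create the negative relation by penalising bad quality. Here the relation is created by information alone, and the limits of doing so are determined. That conditioning on a combination of two variables can make them negatively related is an old point in statistics \citep{berkson1946}.

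Other resolutions of the paradox use consumers who search for free \citep{stahl1989}, several prices seen at once \citep{burdett1983} or idiosyncratic tastes \citep{wolinsky1986,anderson1999}. Cost differences alone leave the most efficient firms at their monopoly price \citep{reinganum1979}.

In information design, the closest result is that of \cite{kartik2023} for one seller and one buyer. They show that the buyer can get all surplus beyond what the seller could secure under the worst belief. Price increases are deterred by pessimistic beliefs, and a discretised version of their construction satisfies D1. That result is about some equilibrium of a suitably chosen information structure. Theorem~\ref{thm:first} is about all symmetric D1 equilibria under a rating that does not depend on the prior, and the seller's guarantee is itself competed away through search. \cite{roesler2017}, \cite{armstrong2022} and \cite{dogan2022} design what buyers privately learn about their own values, and \cite{lee2026} design search orders and search costs. \cite{hopenhayn2023} study optimal quality ratings. \cite{duffie2017} and \cite{lubensky2017} study public messages about a cost common to all sellers, which tell consumers whether further search is worthwhile. The index in this paper says nothing about other firms. It changes what a firm's own price means.

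The use of D1 to rule out pooling follows \cite{cho1990}, and the equilibrium is built from the worst type upwards as in \cite{riley1979}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:eq} the first-best result. Section~\ref{sec:robust} treats few firms and general type distributions.

\section{Price competition with costly search and ratings}
\label{sec:model}

There are $n\geq2$ firms. Their types $(c,q)$ are i.i.d.\ with distribution $F$, whose support $K\subset\mathbb{R}^2$ is compact. The smallest rectangle containing $K$ is $[\ul c,\ol c]\times[\ul q,\ol q]$. Call $y:=c-q$ the \emph{net cost} of a firm, and let $x_0:=\ul c-\ol q$.

There is a mass $n$ of consumers with unit demand. A consumer with valuation $v$ gets $v+q-P$ from buying quality $q$ at price $P$, and $0$ from not buying. Valuations are independent of firm types, have a continuous, strictly positive density $f$ on $\mathbb{R}$, and satisfy $\E v^+<\infty$. Write $Q(x):=\Pr(v\geq x)$. Everyone is risk-neutral.

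A \emph{rating} is a commonly known rule that assigns to each type a possibly random message $R$ in a Euclidean space, independently across firms. The support of a firm's type conditional on $R=r$ is $K_r\subseteq K$. Statements about all $r$ mean almost all $r$. The timing is as follows.
\begin{enumerate}
\item Each firm learns its own type and rating, and sets a price.
\item Each consumer visits firms in a uniformly random order. A visit reveals the firm's rating and price. The first visit is free and each later one costs $s>0$.
\item After any visit, the consumer may buy from any visited firm, leave, or continue.
\end{enumerate}

Attention is restricted to symmetric equilibria, in which strategies and beliefs do not depend on the names of firms. Let $\mu_r(P)$ be the quality that consumers expect at rating $r$ and price $P$. Let $D_r(P)$ be the firm's expected demand and $\pi_r(c):=\sup_P(P-c)D_r(P)$ its profit.

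\begin{defi}
\label{def:eq}
An \emph{equilibrium} consists of symmetric strategies and beliefs such that, for all $r$:
\begin{enumerate}[(a)]
\item each type in $K_r$ uses only prices $P>c$ that maximise $(P-c)D_r(P)$;
\item consumers act optimally, and an offer does not affect their beliefs about other firms;
\item beliefs are supported on $K_r$ and follow Bayes' rule, so $\mu_R(P)=\E[q\mid R,P]$ almost surely;
\item if $\pi_r(c)/(P-c)$ has a minimum over the types in $K_r$ with $c<P$, then the belief at $P$ is concentrated on the minimisers.
\end{enumerate}
\end{defi}
Part (a) excludes the weakly dominated prices $P\leq c$. Part (d) is the version of the D1 criterion \citep{banks1987,cho1987} used throughout. A type gains from moving to $P$ exactly when demand there exceeds $\pi_r(c)/(P-c)$, so the price is attributed to the types that need the least demand. On the equilibrium path, (d) is automatic.

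Call $x=P-\mu_r(P)$ the \emph{net price} of an offer. Let $X$ be a firm's equilibrium net price, viewed as a random variable, and let $G(x):=\Pr(X>x)$. The reservation net price $\rho$ solves
\begin{equation}
\label{eq:rho}
\E(\rho-X)^+=s.
\end{equation}
By the optimal search rule \citep{weitzman1979}, a consumer continues if $v$ and all net prices seen so far exceed $\rho$, and stops if one of them is below $\rho$. Let $h$ be the expected mass of consumers who reach a given firm after visiting another. It does not depend on that firm's offer, and
\begin{equation}
\label{eq:h}
Q(\rho)\sum_{k=1}^{n-1}G(\rho)^k\leq h\leq Q(\rho)\sum_{k=1}^{n-1}G(\rho-)^k.
\end{equation}
However ties are broken, the demand $D$ for an offer with net price $x$ satisfies
\begin{equation}
\label{eq:demand}
\begin{cases}
D=Q(x)+h&\text{if }x<\rho,\\
nQ(\rho)G(\rho)^{n-1}\leq D\leq Q(\rho)+h&\text{if }x=\rho,\\
nQ(x)G(x)^{n-1}\leq D\leq nQ(x)G(x-)^{n-1}&\text{if }x>\rho.
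\end{cases}
\end{equation}
The last line holds because an offer above $\rho$ sells only to consumers who have seen all offers and found none better. By (\ref{eq:h}), its demand is at most $Q(\rho)+h$.

The \emph{first-best surplus} $W_n$ is the average payoff of consumers who search optimally when each visit reveals the firm's type and each firm charges its marginal cost. It is the greatest total surplus per consumer that the search technology allows. The first-best reservation net price $\rho^*$ solves $\E(\rho^*-y)^+=s$.

\section{Equilibrium}
\label{sec:eq}

The first three lemmas need no assumption on $F$ beyond compact support. The first says that a higher price points to a higher cost, both on and off the equilibrium path.

\begin{lemma}
\label{lem:mono}
Under any rating, every equilibrium has the following properties.
\begin{enumerate}[(i)]
\item Almost every firm has positive demand and profit.
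\item If $P$ and $P'$ are chosen by types in $K_r$ with costs $c<c'$, then $D_r(P)\geq D_r(P')$. If also $D_r(P')>0$, then $P\leq P'$.
\item Let a type in $K_r$ with cost $c$ choose $P_0$ and earn positive profit. The belief at any $P\in(c,P_0)$ is concentrated on costs at most $c$. The belief at any $P>P_0$, with at most one exception, is concentrated on costs in $[c,P)$.
\end{enumerate}
\end{lemma}
Proofs are in Appendix~\ref{app:proofs}, except for equilibrium existence under the index, which is in Appendix~\ref{app:exist}.

Call a rating \emph{inverting} if any two distinct types in the same $K_r$ satisfy $(c-c')(q-q')<0$. The index is inverting. Under such a rating, a firm that consumers underrate can correct their belief by an arbitrarily small price cut. If no firm is underrated, then Bayes' rule leaves no room for any to be overrated.

\begin{lemma}
\label{lem:reveal}
Under an inverting rating, $\mu_R(P)=q$ almost surely in every equilibrium.
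\end{lemma}

The next lemma shows that acceptable offers are never rare. A firm whose offer is worse than the reservation level therefore earns little when it has many rivals.

\begin{lemma}
\label{lem:bounds}
There are constants $\ol\rho<\infty$ and $\lambda\in(0,1)$, depending only on $F$, $Q$ and $s$, such that $\rho^*\leq\rho\leq\ol\rho$ and $\Pr(X\geq\rho)\leq\lambda$ for every $n$, rating and equilibrium. Demand never exceeds $1/(1-\lambda)$. An offer with net price above $\rho$ earns at most $e_nQ(\rho)$, where
\[
e_n:=n\lambda^{n-1}\,\frac{\max_x(x-x_0)Q(x)}{Q(\ol\rho)}.
\]
\end{lemma}

The rest of this section assumes the following.
\begin{quote}
\textbf{Assumption C.} $K$ is convex, and $F$ has a bounded density that is positive on $K$.
\end{quote}
Under the index with weight $w$, the set $K_r$ is then a line segment. Its types can be labelled by their net cost:
\begin{equation}
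\label{eq:coord}
c=r+wy,\qquad q=r-(1-w)y,\qquad y\in[\ul y_r,\ol y_r].
\end{equation}
For a searching consumer, a match with a firm of net cost $y$ creates surplus $\rho-y$ over continuing. The following Proposition describes how it is divided.

\begin{prop}
\label{prop:share}
Under Assumption C and the index with weight $w\in(0,1)$, in every equilibrium almost every firm with $y<\rho-e_n$ sets a price satisfying
\[
\frac{Q(\rho)}{Q(y)}\,w(\rho-y)\;\leq\;P-c\;\leq\;w(\rho-y)+(1-w)(\rho-\ol y_R)^++e_n.
\]
\end{prop}

To see why, suppose that $K_r$ contains a type with net cost $\rho$. By (\ref{eq:coord}), its marginal cost is $r+w\rho$. Once its quality is known, it cannot make an acceptable offer at a profit, so it earns almost nothing. It would copy any price noticeably above its cost that sells well. Better firms with the same index therefore cannot charge much more than $r+w\rho=c+w(\rho-y)$. Prices below this level are attributed to firms worth buying from, which gives the lower bound. If $\ol y_R\geq\rho$, firms are numerous and few valuations lie between $y$ and $\rho$, then the two bounds nearly coincide. The price is then close to the Nash bargaining price with weight $w$ on the firm.

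This discipline requires that each index value could belong to a firm that consumers would reject. For small $w$, firms with the same index have almost the same cost. The requirement is then that, at every cost, the lowest quality is not worth stopping for. Define
\[
\ell(c):=\min\{q:(c,q)\in K\},\qquad y^\circ:=\min_{c\in[\ul c,\ol c]}\,(c-\ell(c)),\qquad \ol s:=\E(y^\circ-y)^+.
\]
The function $\ell$ is convex and lower semicontinuous on a closed interval, hence continuous. The inequality $s<\ol s$ is equivalent to $\rho^*<y^\circ$. If $K$ is a rectangle, then $\ol s=\E[(q-\ul q)-(c-\ul c)]^+$, which is positive however strongly cost and quality are correlated. For the uniform distribution on a unit square, $\ol s=1/6$.

\begin{thm}
\label{thm:first}
Let Assumption C hold, and let $V$ denote the average equilibrium payoff of consumers.
\begin{enumerate}[(i)]
\item Under the index with any weight $w\in(0,1)$, an equilibrium exists for every $n\geq2$ and $s>0$. In every equilibrium, prices reveal quality almost surely.
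\item If $s<\ol s$, then there are $A<\infty$ and $\kappa\in(0,1)$, depending only on $F$, $Q$ and $s$, such that every equilibrium under the index with weight $w$ satisfies
\[
V\geq W_n-A(w+\kappa^n).
\]
In particular, expected profit per firm is at most $A(w+\kappa^n)$.
\item If $s>\ol s$, then there is $a>0$ such that $V\leq W_n-a$ for every $n\geq2$, every rating and every equilibrium.
\end{enumerate}
\end{thm}

Apart from the boundary case $s=\ol s$, the index thus gives consumers the first best in the limit whenever any rating can. It removes the markups that exclude consumers, and it makes consumers stop at the efficient firms. The theorem does not assert that equilibrium is unique, but its bounds hold in all equilibria, so the agency need not select among them.

Competition is essential to the result. The worst product may be valuable to many consumers, so a monopolist would earn a substantial profit under any belief. The threat of being taken for the worst type is effective only because other firms offer better deals, which they do because they face the same threat.

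\section{Robustness: few firms and general types}
\label{sec:robust}

This section drops Assumption C and fixes any $n\geq2$. It studies markets close to the textbook one with identical firms and free search, where the predictions of Bertrand and Diamond conflict most sharply. In the \emph{market of scale} $\epsilon\in(0,1]$, type $(c,q)$ has marginal cost $c_0+\epsilon c$ and quality $\epsilon q$, and the search cost is $\epsilon s$. Define
\[
\theta(p):=\frac{(p-c_0)f(p)}{Q(p)},
\]
the Lerner index times the elasticity of demand in the limit market.
\begin{quote}
\textbf{Assumption S.} The function $\theta$ is strictly increasing on $[c_0,\infty)$. If a cost level has positive probability, then $K$ contains only one type with that cost.
\end{quote}
The first part holds if valuations have a nondecreasing hazard rate. The second holds if cost has no atoms, or if there are finitely many types with distinct costs. The competitive price has $\theta(c_0)=0$, and the monopoly price $p^m$ has $\theta(p^m)=1$.

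By Lemma~\ref{lem:mono}, a firm that raises its price can only be mistaken for a type with a weakly higher cost. The worst quality among such types is
\[
b(c):=\min\{q':(c',q')\in K,\ c'\geq c\}.
\]
Define $b_r(c)$ in the same way with $K_r$ in place of $K$, and let
\[
I^*:=\E[q-b(c)],\qquad I(R):=\E[q-b_R(c)]\in[0,I^*].
\]

\begin{thm}
\label{thm:range}
Let Assumption S hold and fix $n\geq2$.
\begin{enumerate}[(i)]
\item Take any sequence of scales $\epsilon\to0$, ratings and equilibria. Along a subsequence, the price converges in probability to a constant $p\geq c_0$ with
\[
(1-I^*/s)^+\leq\theta(p)\leq1.
\]
\item Under a fixed inverting rating, along any sequence of equilibria with $\epsilon\to0$, the price converges in probability to the $p\geq c_0$ that solves $\theta(p)=(1-I(R)/s)^+$.
\item For every $p$ with $(1-I^*/s)^+<\theta(p)<1$, there is an inverting rating under which equilibria exist for all small $\epsilon$, and the price converges in probability to $p$ along every sequence of them.
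\item $I^*=0$ if and only if $K$ contains no types $(c,q)$, $(c',q')$ with $c<c'$ and $q>q'$. This is therefore necessary and sufficient for $p^m$ to be the only limit price under all ratings.
\end{enumerate}
\end{thm}

If $I^*>0$, then a diagonal argument adds the endpoints to (iii), so the set of limit prices is exactly the interval in (i).

The formula in (ii) has a simple source. If the markup does not vanish, then no firm can afford to send its visitors searching. The worst type with each rating offers the reservation net price. A better type must charge less, by enough to offset the extra sales that its quality brings, or it would be copied. Each unit of quality thereby lowers the net price by $1/(1-\theta)$. Equation~(\ref{eq:rho}) becomes $I(R)/(1-\theta)=s$. If $I(R)\geq s$, no positive markup satisfies it.

With two types as in \cite{heinsalu2018}, the uninformative rating is already inverting, and $I(R)$ is the probability of the good type times the quality gap. The condition $s\leq I(R)$ is then the counterpart of that paper's bound on the learning cost.

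Under Assumption C, the index gives $b_R(c)\to\ell(c)$ almost surely as $w\to0$. If $\ell$ is nondecreasing, as it is for a rectangle, then $\ell=b$. In that case the index approaches the lowest attainable limit price, even with two firms.

\subsection{Comparison to observable quality}

The usual purpose of a rating is to tell consumers the quality. Such a rating has $I(R)=0$, and it leaves firms with market power at any scale.

\begin{prop}
\label{prop:observe}
In the model of Section~\ref{sec:model}, suppose that all types in each $K_r$ have the same quality. In every equilibrium, each firm with $X<\rho$ has a markup of at least $Q(X)/f(X)$. Expected profit per firm is bounded below by a positive constant that does not depend on $n$.
\end{prop}

The bound $Q/f$ is the markup in a monopolist's first-order condition. Consumers learn quality under the index as well, so the two policies leave them equally well informed. The difference is that under the index they learn it from the price, and a firm can only convey good news by charging little.

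\section{Conclusion}

Price signalling can discipline a search market even if quality is costly to produce. What it needs is a negative relation between cost and quality among firms that look alike, and an index that averages the two supplies one. Under the conditions of Theorem~\ref{thm:first}, this moves a large market to the first best and hands the surplus to consumers. When frictions are small, Theorem~\ref{thm:range} shows that markups under an inverting rating depend on the ratio of undisclosed quality differences to the search cost. Shrinking both in the same proportion leaves the limit price unchanged.

The results assume that the agency measures cost and quality exactly, that consumers agree on the value of quality, and that play is symmetric and satisfies D1. They also take the distribution of types as given. If firms had to invest or pay to enter, then driving profit to zero would be undesirable. Proposition~\ref{prop:share} suggests that the weight $w$ could be used to set their reward.

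\appendix
\section{Construction of an equilibrium under the index}
\label{app:exist}

Fix $w$, $n$ and $s$, and use the coordinates (\ref{eq:coord}). The change of variables has Jacobian of absolute value one, so $(R,y)$ has a bounded density. Let $L$ be this bound times the length of the range of $R$, divided by $1-w$. Let $y_{\max}$ be the greatest net cost in $K$ and $H_0$ the cdf of $y$. Since $xQ(x)\to0$ as $x\to\infty$, some $M\geq y_{\max}$ exceeds all maximisers of $(x-y)Q(x)$ for all $y\in[x_0,y_{\max}]$.

Let $\mathcal H$ be the set of $L$-Lipschitz cdfs $H\leq H_0$ with $H(M)=1$. It contains $H_0$, is convex, and is compact in the uniform norm. For $H\in\mathcal H$, put $G=1-H$ and define $\rho$ by (\ref{eq:rho}) and $h$ by (\ref{eq:h}), whose two bounds now agree. Let
\[
S(x):=\begin{cases}Q(x)+h&\text{if }x\leq\rho,\\ nQ(x)G(x)^{n-1}&\text{if }x>\rho.\end{cases}
\]
This is demand when indifferent consumers stop. It is at most $n$, nonincreasing, left-continuous, continuous except possibly at $\rho$, and strictly decreasing where positive. It is positive below $y_{\max}$, because $H\leq H_0$.

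For $\ol y\in[x_0,y_{\max}]$, let $\ol\pi:=\max_x(x-\ol y)S(x)$. The maximum is attained in $[\ol y,M]$. Indeed, if $\rho<M$, then $S$ vanishes above $M$, and if $\rho\geq M$, then $S=Q$ up to $\rho$ and $S=0$ beyond. A \emph{path} is a nondecreasing function $x(\cdot)\leq M$ on $(-\infty,\ol y)$ such that, for all $y<\ol y$,
\begin{equation}
\label{eq:path}
\pi(y):=\ol\pi+w\int_y^{\ol y}S(x(t))\,dt=(x(y)-y)S(x(y))=\max_{z\leq x(y)}(z-y)S(z)>0.
\end{equation}

\begin{lemma}
\label{lem:path}
A path exists and is unique almost everywhere. If $H_k\to H$ in $\mathcal H$, then the paths for $H_k$ converge almost everywhere to the path for $H$.
\end{lemma}
\begin{proof}
\emph{Uniqueness.} Take two paths. Wherever $\pi_1(y)>\pi_2(y)$, the last equality in (\ref{eq:path}) gives $x_1(y)>x_2(y)$, so $S(x_1(y))\leq S(x_2(y))$. Integrating from such a $y$ to the first later point at which $\pi_1=\pi_2$, which is at most $\ol y$, gives $\pi_1(y)\leq\pi_2(y)$, a contradiction. So $\pi$ is unique. Its derivative determines $S(x(y))$ almost everywhere, and $x(y)=y+\pi(y)/S(x(y))$.

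\emph{Approximation.} For $\delta>0$, let $y_j=\ol y-j\delta$. Let $\pi_0=\ol\pi$, and let $z_0$ be the least maximiser of $(z-\ol y)S(z)$ in $[\ol y,M]$. Define
\[
\pi_{j+1}=\pi_j+w\delta S(z_j),\qquad z_{j+1}=\min\{z\geq y_{j+1}:(z-y_{j+1})S(z)\geq\pi_{j+1}\}.
\]
By induction, $\pi_j=(z_j-y_j)S(z_j)=\max_{z\leq z_j}(z-y_j)S(z)$ and $z_{j+1}\leq z_j$. Indeed, the set defining $z_{j+1}$ contains $z_j$ because $w<1$, it is closed because $S$ is upper semicontinuous, and equality holds at its minimum because $S$ is left-continuous. The step function equal to $z_j$ on $[y_{j+1},y_j)$ thus satisfies the equalities in (\ref{eq:path}) up to errors of order $\delta$.

\emph{Limits.} Let $x_k$ be either these step functions with $\delta\to0$ and $S_k=S$, or paths for $H_k\to H$ with demands $S_k$. In both cases $S_k(z)\to S(z)$ for $z\neq\rho$. Monotonicity and left-continuity then give $\limsup S_k(\zeta_k)\leq S(\zeta)$ whenever $\zeta_k\to\zeta$, and also $\ol\pi_k\to\ol\pi$. By Helly's theorem, along a subsequence $x_k\to x$ and $S_k(x_k)\to d$ pointwise. The limits satisfy $y\leq x(y)\leq M$, $d(y)\leq S(x(y))$ and
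\[
\pi(y):=\ol\pi+w\int_y^{\ol y}d(t)\,dt=(x(y)-y)d(y)\geq(z-y)S(z)\quad\text{for all }z\leq x(y).
\]
The inequality is obtained first for $z<x(y)$ with $z\neq\rho$, and then by left-continuity.

Suppose $\pi(y)=0$. Then $d(t)=\pi(t)=0$ for some $t\in(y,\ol y)$. From $d(t)=0$ we get $x(t)\geq y_{\max}$, so $\pi(t)\geq(z-t)S(z)>0$ for $z\in(t,y_{\max})$, a contradiction. Thus $\pi(y)>0$ and $x(y)>y$. Taking $z=x(y)$ gives $d(y)=S(x(y))$, so $x$ is a path. By uniqueness, the whole sequence converges at every continuity point of $x$.
\end{proof}

Since $S$ is left-continuous, the left-continuous version of a path is a path. Let $x_r$ be this version for $\ol y=\ol y_r$. It is jointly measurable in $(r,y)$, being determined by the limit of the step functions. Let type $y<\ol y_r$ charge $P_r(y):=x_r(y)+r-(1-w)y$.

The function $\pi$ is convex, with subgradient $-wS(x_r(t))$ at $t$. The profit of type $y$ from the price and demand of type $t$ is therefore
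\[
\pi(t)+w(t-y)S(x_r(t))\leq\pi(y).
\]
As in Lemma~\ref{lem:mono}(ii), these inequalities make $P_r$ nondecreasing. Hence $x_r(y')-x_r(y)\geq(1-w)(y'-y)$ for $y'>y$. Demand is then strictly decreasing in $y$, and the same inequalities make $P_r$ strictly increasing.

For each $r$, the types whose net price lies in an interval of length $\delta$ lie in an interval of length $\delta/(1-w)$. The cdf of $x_R(y)$ is thus $L$-Lipschitz, and it belongs to $\mathcal H$ because $y<x_R(y)\leq M$. By Lemma~\ref{lem:path}, it depends continuously on $H$. Schauder's theorem gives a fixed point, at which $S$ is the demand generated by optimal search.

It remains to specify beliefs and check deviations. Attribute the price $P$ to the type
\[
t:=\sup\{y\in[\ul y_r,\ol y_r):P_r(y)\leq P\},
\]
with $t=\ul y_r$ if the set is empty. This agrees with Bayes' rule. The resulting net price $z$ satisfies $z\geq x_r(t-)$ if $t>\ul y_r$, and $z\leq x_r(t+)$ if $t<\ol y_r$. So $-wS(z)$ is a subgradient at $t$ of $\pi$ on $[\ul y_r,\ol y_r]$. Also $(z-t)S(z)\leq\pi(t)$. For $t<\ol y_r$ this follows from (\ref{eq:path}) as $y\downarrow t$, and for $t=\ol y_r$ from the definition of $\ol\pi$. The profit of any type $y$ at $P$ is therefore
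\[
(z-t)S(z)+w(t-y)S(z)\leq\pi(t)+w(t-y)S(z)\leq\pi(y).
\]
Type $\ol y_r$ obtains $\ol\pi$ from $P_r(\ol y_r-)$ if $\ol\pi>0$, and from any price above its cost otherwise. This verifies Definition~\ref{def:eq}(a).

Finally, among types with cost below $P$, the derivative of $\pi(y)/(P-r-wy)$ has almost everywhere the sign of $P_r(y)-P$. The ratio strictly falls before $t$ and strictly rises after $t$. If it has a minimum, then the minimiser is $t$, as (d) requires.\qed

\section{Proofs omitted from the main text}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
(i) Suppose that offers with zero demand have positive probability. Then with positive probability all firms make such offers. Consumers whose valuation exceeds all the net prices buy one of them, a contradiction. Profit is positive because $P>c$.

(ii) Adding the two incentive constraints gives $(c'-c)(D_r(P)-D_r(P'))\geq0$. If $D_r(P')>0$ and $P>P'$, then the type with cost $c'$ would strictly prefer $P$.

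(iii) Let $\hat P:=\sup\{P:D_r(P)>0\}\geq P_0$. The minimum in Definition~\ref{def:eq}(d) exists at each $P>c$ other than $\hat P$. To see this, note that $\pi_r$ is continuous, since demand is bounded. If $P<\hat P$, then $\pi_r(c')$ is bounded away from zero on $c'<P$, so the ratio tends to infinity as $c'\uparrow P$. If $P>\hat P$, then either some type has cost in $[\hat P,P)$ and ratio zero, or the types with cost below $P$ form a compact set.

For any $c'<P$,
\[
\frac{\pi_r(c')}{P-c'}\geq D_r(P_0)\frac{P_0-c'}{P-c'},
\]
with equality at $c'=c$. The right side strictly increases in $c'$ if $P<P_0$, and strictly decreases if $P>P_0$. So no cost above $c$ is a minimiser in the first case, and no cost below $c$ in the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reveal}]
Suppose that type $(c,q)$ chooses $P$, has demand $D>0$, and $\mu_r(P)<q$. By Lemma~\ref{lem:mono}(iii), expected quality at each price in $(c,P)$ is at least $q$. The net price there is at most $P-q$, which is strictly below the firm's own. By (\ref{eq:h}), (\ref{eq:demand}) and the strict monotonicity of $Q$, all these prices have demand at least some fixed $D'>D$. A small price cut is then profitable, a contradiction. Thus $\mu_R(P)\geq q$ almost surely, by Lemma~\ref{lem:mono}(i). The two sides have the same expectation, so they are equal almost surely.
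\end{proof}

Call a type in $K_r$ \emph{revealed} if it chooses some price $P$ with $\mu_r(P)=q$ and positive demand. Under an inverting rating, Lemmas~\ref{lem:mono} and~\ref{lem:reveal} imply that revealed types are dense in $K_r$.

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Since $P>c$, we have $X\geq\E[y\mid R,P]$. Jensen's inequality gives $\E(\rho^*-X)^+\leq s$, so $\rho\geq\rho^*$.

An offer with net price $x$ has markup at most $x-x_0$. In particular $X\geq x_0$. Let $x_1:=\ol c+1-\ul q$. If $\rho>x_1$, then every firm can earn at least $Q(x_1)$ by charging $\ol c+1$. For $z>x_0$, firms with $X\geq z$ sell only to consumers with $v\geq z$, at markups of at most $v-x_0$. There is a unit mass of consumers per firm, so
\[
Q(x_1)\Pr(X\geq z)\leq\E[(v-x_0)\mathbf 1\{v\geq z\}].
\]
Fix $z>x_0$ so large that the right side is at most $Q(x_1)/2$. Then $\Pr(X<z)\geq1/2$, and (\ref{eq:rho}) gives $\rho\leq z+2s$. Put $\ol\rho:=\max\{x_1,z+2s\}$. This argument needs only $Q$, an upper bound on $s$ and some rectangle containing $K$.

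Next, $s\leq(\ol\rho-x_0)\Pr(X<\rho)$, so we may take $\lambda:=1-s/(\ol\rho-x_0)$. By (\ref{eq:h}) and (\ref{eq:demand}), demand is at most $1+h\leq1/(1-\lambda)$. At a net price $x>\rho$, profit is at most $(x-x_0)nQ(x)\lambda^{n-1}\leq e_nQ(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:share}]
Take a firm with rating $r$, net cost $y<\min\{\rho-e_n,\ol y_r\}$, price $P$, belief $\mu_r(P)=q$ and demand $D>0$. This excludes only a null set of the firms in the statement. Its markup is $X-y$.

First, $D\geq Q(\rho)$. This is clear if $X<\rho$. If $X\geq\rho$, then the firm can charge $x+q$ for any $x\in(y,\rho)$ without lowering its expected quality, by Lemma~\ref{lem:mono}(iii). Its profit is thus at least $(\rho-y)Q(\rho)>e_nQ(\rho)$. Lemma~\ref{lem:bounds} then implies $X=\rho$, and so $D\geq Q(\rho)$.

Take a revealed type in $K_r$ with net cost $y'\in(y,\min\{\rho,\ol y_r\})$. Its cost is $c'=c+w(y'-y)$, and its demand is at most $D$ by Lemma~\ref{lem:mono}(ii). Its profit is at most $(\rho-y')D$ if its net price is at most $\rho$, and at most $e_nQ(\rho)\leq e_nD$ otherwise. Its profit is at least $(P-c')D$, so $P-c'\leq\rho-y'+e_n$. Hence
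\[
P-c\leq w(\rho-y)+(1-w)(\rho-y')+e_n.
\]
Letting $y'\uparrow\min\{\rho,\ol y_r\}$ gives the upper bound.

For the lower bound, let $P_1:=c+w(\rho-y)$. There is nothing to prove if $P\geq P_1$. Otherwise, all but at most one of the prices in $(P,P_1)$ are attributed to costs below $P_1$. By (\ref{eq:coord}), those types have quality above $P_1-\rho$, so the net price is below $\rho$. Therefore $(P-c)D\geq w(\rho-y)(Q(\rho)+h)$. Now use $D\leq Q(y)+h$ and $(Q(\rho)+h)/(Q(y)+h)\geq Q(\rho)/Q(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Part (i) is Appendix~\ref{app:exist} together with Lemma~\ref{lem:reveal}.

(ii) Constants in $O(\cdot)$ depend only on $F$, $Q$ and $s$. Since $V\geq0$ and $W_n\leq\E(v-x_0)^+$, it is enough to consider small $w+e_n$. Proposition~\ref{prop:share} gives, almost surely,
\begin{equation}
\label{eq:gain}
(\rho-X)^+\geq(1-w)(\min\{\rho,\ol y_R\}-y)^+-e_n.
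\end{equation}
For $y\geq\rho-e_n$ this holds because the right side is not positive.

Let $\eta:=w/(1-w)$ and $\Delta:=\ol q-\ul q$, and take a type with $c\leq\ol c-\eta\Delta$. The points $(c+\eta\tau,q-\tau)$ all have the same index. The continuous function $q-\tau-\ell(c+\eta\tau)$ is nonnegative at $\tau=0$ and nonpositive at $\tau=\Delta$. So $K_R$ contains a point of the graph of $\ell$, and $\ol y_R\geq y^\circ$. The remaining types have probability $O(w)$, because the density is bounded.

Write $\phi(z):=\E(z-y)^+$. Taking expectations in (\ref{eq:gain}) yields
\[
\phi(\rho^*)=s\geq\phi(\min\{\rho,y^\circ\})-O(w+e_n).
\]
To the right of $\rho^*$, the slope of $\phi$ is at least $\Pr(y<\rho^*)>0$. So $\min\{\rho,y^\circ\}\leq\rho^*+O(w+e_n)$. Since $\rho^*<y^\circ$ and $w+e_n$ is small, the minimum is $\rho$. Thus
\begin{equation}
\label{eq:close}
0\leq\rho-\rho^*\leq O(w+e_n).
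\end{equation}

For any distribution of net prices, the optimal payoff $u(v)$ of a consumer satisfies
\begin{equation}
\label{eq:payoff}
0\leq\E(v-\min\{X,\rho\})^+-u(v)\leq(v-\rho)^+\Pr(X\geq\rho)^n.
\end{equation}
If $v\leq\rho$, then one visit is optimal and the middle expression is zero. If $v>\rho$, then the expectation equals $v-\rho+s$. No strategy earns more. Indeed, the payoff before search costs is at most $v-\rho$ plus the sum of $(\rho-X_i)^+$ over visited firms, each term has mean $s$, and each visit after the first costs $s$. Buying at the first net price below $\rho$, and leaving if there is none, earns $(v-\rho)(1-\Pr(X\geq\rho)^n)+s$. This proves (\ref{eq:payoff}).

Apply (\ref{eq:payoff}) to the equilibrium and to the first best. Almost surely $X>y$, so $\min\{X,\rho\}\geq\min\{y,\rho^*\}$. These two variables have means $\rho-s$ and $\rho^*-s$. Hence
\[
W_n-V\leq\rho-\rho^*+\lambda^n\E(v-\rho^*)^+.
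\]
With (\ref{eq:close}), this proves the bound for any $\kappa\in(\lambda,1)$. The claim about profit follows because $V$ plus expected profit per firm is at most $W_n$.

(iii) Now $\rho^*>y^\circ$. By continuity of $\ell$, there is an interval $[c_1,c_1+3\delta]\subseteq[\ul c,\ol c]$ with $\delta>0$ such that $c_1+3\delta-\ell(c')<\rho^*$ for all $c'$ in it. The event $c\in J:=[c_1,c_1+\delta]$ has positive probability.

Consider a firm with $c\in J$ and positive profit. If its price is at least $c_1+2\delta$, then its markup is at least $\delta$. Otherwise, by Lemma~\ref{lem:mono}(iii), some price in $(c_1+2\delta,c_1+3\delta)$ has a net price below $\rho^*\leq\rho$, so the firm's profit is at least $\delta Q(\rho^*)$. In both cases Lemma~\ref{lem:bounds} shows that its markup is at least $\delta':=(1-\lambda)\delta Q(\rho^*)<\delta$. Its net cost is below $\rho^*-2\delta$.

A consumer with $v\in(\rho^*-\delta,\rho^*)$ visits one firm, both in equilibrium and in the first best. By Jensen's inequality, the equilibrium payoff of this consumer is
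\[
\E(v-X)^+\leq\E(v+q-P)^+\leq\E(v-y)^+-\delta'\Pr(c\in J).
\]
No consumer gets more than in the first best, where prices are lower and types are seen. The claim follows with $a:=\delta'\Pr(c\in J)[Q(\rho^*-\delta)-Q(\rho^*)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Write $C=c_0+\epsilon c$ for a firm's cost and $\epsilon\mu$ for its expected quality. Its markup is $X-c_0+O(\epsilon)$, uniformly over firms. Let $g(x):=(x-c_0)Q(x)$ and $g(\infty):=0$. Then $g'=Q(1-\theta)$, so $g$ strictly rises up to $p^m$ and strictly falls afterwards.

The bound $\ol\rho$ in Lemma~\ref{lem:bounds} can be chosen independently of $\epsilon\leq1$. Pass to a subsequence along which $\rho\to p\geq c_0$, $h\to h_0$, and the law of $X$ converges weakly to a law $H$ on $[c_0,\infty]$.

\emph{Step 1: $H$ is concentrated at $p$.} There is no mass below $p$, because $\E(\rho-X)^+=\epsilon s$. Suppose there is mass above $p$, and let $g^*$ be the supremum of $g$ on the part of the support of $H$ in $(p,\infty]$. Take a finite $x>p$ that is not an atom and has $\gamma:=H((x,\infty])>0$. By (\ref{eq:demand}), any firm can earn $n\gamma^{n-1}g(x)-o(1)$ by charging $x+\epsilon\ul q$.

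A firm with $X>x$ sells only if all net prices exceed $x$ and its own is the lowest. Expected profit per firm on the event $X>x$ is therefore
\[
\E[g(\min\nolimits_iX_i)\mathbf 1\{\min\nolimits_iX_i>x\}]+O(\epsilon)\leq\gamma^ng^*+o(1).
\]
The probability of that event tends to $\gamma$, so $0<ng(x)\leq g^*$. Such points $x$ come arbitrarily close to each finite support point above $p$. Hence $ng^*\leq g^*$, contradicting $g^*>0$. So $X$ and the price converge in probability to $p$.

\emph{Step 2: if $p>c_0$, then $h_0=0$, $p\leq p^m$, all firms have $X\leq\rho$ for small $\epsilon$, and $X\to p$ uniformly over firms.} A consumer buys from firm $i$ only if $v\geq X_i$. By Step 1 and dominated convergence, expected profit per firm is at most $g(p)+o(1)$. Every firm can earn $(p-c_0)(Q(p)+h_0)-o(1)$ by charging $\rho+\epsilon\ul q-\epsilon$. Thus $h_0=0$. If $p>p^m$, then every firm could earn $g(p^m)-o(1)$, which is impossible.

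By (\ref{eq:h}), $G(\rho)\to0$, so offers above $\rho$ earn $o(1)$ and are not used for small $\epsilon$. Each firm's profit then lies between $g(p)-o(1)$ and $g(X)+o(1)$. Since $X\leq\rho$ and $g$ strictly rises up to $p$, the convergence is uniform.

If instead $p=c_0$, then $X\to p$ uniformly over firms with $X<\rho$, because $X\geq c_0-O(\epsilon)$. The $o(1)$ terms below are uniform over firms.

\emph{Step 3: if $p<p^m$, then $(1-\theta(p))s\leq I(R)+o(1)$.} Take a firm with price $P$ and $X<\rho$. Let
\[
P_1:=\rho+\epsilon b_R(c)=P+(\rho-X)-\epsilon(\mu-b_R(c)).
\]
If $P_1>P$, then by Lemma~\ref{lem:mono}(iii), prices just below $P_1$ have net prices below $\rho$. So $(P-C)(Q(X)+h)\geq(P_1-C)(Q(\rho)+h)$, which implies
\[
P_1-P\leq(P-C)\frac{Q(X)-Q(\rho)}{Q(\rho)}=(\theta(p)+o(1))(\rho-X).
\]
This inequality also holds if $P_1\leq P$. Hence $(1-\theta(p)-o(1))(\rho-X)\leq\epsilon(\mu-b_R(c))$.

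Take expectations on the event $X<\rho$. The event is determined by $(R,P)$, so $\mu$ may be replaced by $q$. Since $q\geq b_R(c)$, the right side is at most $\epsilon I(R)$. The left side is $(1-\theta(p)-o(1))\epsilon s$. This proves Step 3, and $I(R)\leq I^*$ gives (i).

\emph{Step 4: under a fixed inverting rating, if $p>c_0$, then $I(R)\leq(1-\theta(p))s$.} Take a firm with $\mu=q$ and net price $X$. Take a revealed type $(c',q')$ with the same rating, cost $C'>C$ and net price $X'\leq\rho$. Lemma~\ref{lem:mono}(ii) gives $X'\geq X+\epsilon(q-q')$, so $X<\rho$. Let $\psi(x):=(x+\epsilon q'-C')(Q(x)+h)$. The second type earns at most $\psi(X')$ and does not gain by copying the first, so
\[
\psi(X)+\epsilon(q-q')(Q(X)+h)\leq\psi(X').
\]
By Step 2, $\psi'=Q(p)(1-\theta(p))+o(1)$ on $[X,X']$. It follows that
\[
\epsilon(q-q')\leq(1-\theta(p)+o(1))(\rho-X),
\]
where the $o(1)$ term may be taken nonnegative. Revealed types are dense, so $q'$ may be replaced by $b_R(c)$. The resulting inequality is trivial for the highest-cost type in $K_R$. Taking expectations proves Step 4.

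For (ii), if $p=c_0$, then Step 3 gives $I(R)\geq s$. If $c_0<p<p^m$, then Steps 3 and 4 give $I(R)=(1-\theta(p))s$. If $p=p^m$, then Step 4 gives $I(R)=0$. In each case $\theta(p)=(1-I(R)/s)^+$, so all subsequences have the same limit.

\emph{Step 5: every $I\in(0,I^*)$ equals $I(R)$ for an inverting rating in which each $K_r$ has at most two types.} Let $b(c+):=\inf\{q':(c',q')\in K,\ c'>c\}$, with $\inf\emptyset=\infty$. Since $b$ is nondecreasing, $b(c+)=b(c)$ for all but countably many $c$. At a cost with positive probability, Assumption S gives $b(c)=\min\{q,b(c+)\}$. So almost surely
\begin{equation}
\label{eq:b}
q-b(c)=(q-b(c+))^+.
\end{equation}

List the open rectangles with rational corners and positive probability as $B_1,B_2,\ldots$, and let $m_j$ be the mean quality conditional on $B_j$. Say that $B_j$ is \emph{worse} than a type if all its points have strictly higher cost and strictly lower quality. Let $\alpha_N(c,q)$ be the greatest value of $q-m_j$ over $j\leq N$ with $B_j$ worse than $(c,q)$, or $0$ if there is no such $j$. As $N$ grows, $\alpha_N$ increases to the right side of (\ref{eq:b}). Fix $N$ with $\E\alpha_N>I$, and put $\beta:=I/\E\alpha_N$. Let $A_j$ be the set of types for which $j$ is the least maximiser, and ignore those $j$ with $F(A_j)=0$.

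The rating is an ordered pair of types. For each firm, draw a number independently of its type, equal to $0$ with probability $\beta$ and to each of $1,\ldots,N$ with probability $(1-\beta)/N$.
\begin{itemize}
\item If the number is $0$ and the firm is in some $A_j$, report its type followed by a draw from $F(\cdot\mid B_j)$.
\item If the number is $j$ and the firm is in $B_j$, report a draw from $F(\cdot\mid A_j)$ followed by its type.
\item Otherwise report its type twice.
\end{itemize}
On $A_j\times B_j$, the first two cases have constant positive densities with respect to $F\otimes F$. So $K_r$ consists of the reported types, and the rating is inverting. Only the first case contributes to $I(R)$, which equals $\beta\,\E\alpha_N=I$.

\emph{Step 6: existence.} Given $p$ as in (iii), use Step 5 with $I=(1-\theta(p))s$. Choose $c_0<p_1<p<p_2<p^m$. For small $\epsilon$, the functions $x\mapsto(x-z)Q(x)$ with $z=c_0+O(\epsilon)$ have derivatives bounded below by a positive constant on $(-\infty,p_2]$. Fix $\rho\in[p_1,p_2]$, and let demand be $Q(x)$ for $x\leq\rho$ and $0$ above $\rho$.

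The worse or only type $(c',q')$ in $K_r$ charges $P'=\rho+\epsilon q'$. If there is a better type $(c,q)$, it charges $P=x+\epsilon q$, where $x<\rho$ is the unique solution of
\[
(x+\epsilon q-C')Q(x)=(\rho+\epsilon q'-C')Q(\rho).
\]
Then $C'<P<P'$. Attribute prices up to $P$ to the better type and higher prices to the worse. For both types, profit increases in price up to $P$, increases on $(P,P']$, and is zero above $P'$. The worse type is indifferent between $P$ and $P'$, so the better type prefers $P$, where demand is greater. Since $P$ is optimal for both, the comparison of ratios in the proof of Lemma~\ref{lem:mono}(iii) verifies Definition~\ref{def:eq}(d). A type that is alone in $K_r$ also best responds, because its profit increases up to $P'$ and is zero beyond.

By the mean value theorem, $\rho-x=\epsilon(q-q')[1/(1-\theta(\rho))+o(1)]$, uniformly in $r$ and $\rho$. Thus $\E(\rho-X)/\epsilon$, which is continuous in $\rho$, converges to $I/(1-\theta(\rho))$. This limit is below $s$ at $p_1$ and above $s$ at $p_2$. For small $\epsilon$, some $\rho$ therefore satisfies $\E(\rho-X)^+=\epsilon s$. At this $\rho$, the assumed demand results from optimal search with indifferent consumers stopping. An equilibrium thus exists, and (ii) completes the proof of (iii).

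For (iv), if $K$ contains no such pair, then $q\leq b(c+)$ on $K$, and (\ref{eq:b}) gives $I^*=0$. If it contains one, then $q-b(c)>0$ on a neighbourhood of the better type, which has positive probability. The last claim follows from (i) and (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:observe}]
Expected quality does not depend on the price. Near a net price $X<\rho$, profit is $(x-y)(Q(x)+h)$. The first-order condition gives $(P-c)f(X)=Q(X)+h\geq Q(X)$. By Lemma~\ref{lem:bounds}, expected profit per firm is at least $(1-\lambda)\min_{x\in[x_0,\ol\rho]}Q(x)^2/f(x)>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Anderson and Renault(1999)]{anderson1999} Anderson, S.~P. and R.~Renault (1999): ``Pricing, product diversity, and search costs: A Bertrand--Chamberlin--Diamond model,'' \emph{RAND Journal of Economics}, 30, 719--735.
\bibitem[Armstrong and Zhou(2022)]{armstrong2022} Armstrong, M. and J.~Zhou (2022): ``Consumer information and the limits to competition,'' \emph{American Economic Review}, 112, 534--577.
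\bibitem[Banks and Sobel(1987)]{banks1987} Banks, J.~S. and J.~Sobel (1987): ``Equilibrium selection in signaling games,'' \emph{Econometrica}, 55, 647--661.
\bibitem[Berkson(1946)]{berkson1946} Berkson, J. (1946): ``Limitations of the application of fourfold table analysis to hospital data,'' \emph{Biometrics Bulletin}, 2, 47--53.
\bibitem[Burdett and Judd(1983)]{burdett1983} Burdett, K. and K.~L. Judd (1983): ``Equilibrium price dispersion,'' \emph{Econometrica}, 51, 955--969.
\bibitem[Cho and Kreps(1987)]{cho1987} Cho, I.-K. and D.~M. Kreps (1987): ``Signaling games and stable equilibria,'' \emph{Quarterly Journal of Economics}, 102, 179--221.
\bibitem[Cho and Sobel(1990)]{cho1990} Cho, I.-K. and J.~Sobel (1990): ``Strategic stability and uniqueness in signaling games,'' \emph{Journal of Economic Theory}, 50, 381--413.
\bibitem[Diamond(1971)]{diamond1971} Diamond, P.~A. (1971): ``A model of price adjustment,'' \emph{Journal of Economic Theory}, 3, 156--168.
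\bibitem[Dogan and Hu(2022)]{dogan2022} Dogan, M. and J.~Hu (2022): ``Consumer search and optimal information,'' \emph{RAND Journal of Economics}, 53, 386--403.
\bibitem[Duffie et~al.(2017)]{duffie2017} Duffie, D., P.~Dworczak and H.~Zhu (2017): ``Benchmarks in search markets,'' \emph{Journal of Finance}, 72, 1983--2044.
\bibitem[Heinsalu(2018)]{heinsalu2018} Heinsalu, S. (2018): ``Competitive pricing despite search costs if lower price signals quality,'' arXiv:1806.00898.
\bibitem[Hopenhayn and Saeedi(2023)]{hopenhayn2023} Hopenhayn, H. and M.~Saeedi (2023): ``Optimal information disclosure and market outcomes,'' \emph{Theoretical Economics}, 18, 1317--1344.
\bibitem[Kartik and Zhong(2023)]{kartik2023} Kartik, N. and W.~Zhong (2023): ``Lemonade from lemons: Information design and adverse selection,'' arXiv:2305.02994.
\bibitem[Lee and Li(2026)]{lee2026} Lee, J. and W.~Li (2026): ``Buyer-optimal search and oligopoly pricing,'' arXiv:2612.31792.
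\bibitem[Lubensky(2017)]{lubensky2017} Lubensky, D. (2017): ``A model of recommended retail prices,'' \emph{RAND Journal of Economics}, 48, 358--386.
\bibitem[Reinganum(1979)]{reinganum1979} Reinganum, J.~F. (1979): ``A simple model of equilibrium price dispersion,'' \emph{Journal of Political Economy}, 87, 851--858.
\bibitem[Riley(1979)]{riley1979} Riley, J.~G. (1979): ``Informational equilibrium,'' \emph{Econometrica}, 47, 331--359.
\bibitem[Roesler and Szentes(2017)]{roesler2017} Roesler, A.-K. and B.~Szentes (2017): ``Buyer-optimal learning and monopoly pricing,'' \emph{American Economic Review}, 107, 2072--2080.
\bibitem[Stahl(1989)]{stahl1989} Stahl, D.~O. (1989): ``Oligopolistic pricing with sequential consumer search,'' \emph{American Economic Review}, 79, 700--712.
\bibitem[Weitzman(1979)]{weitzman1979} Weitzman, M.~L. (1979): ``Optimal search for the best alternative,'' \emph{Econometrica}, 47, 641--654.
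\bibitem[Wolinsky(1986)]{wolinsky1986} Wolinsky, A. (1986): ``True monopolistic competition as a result of imperfect information,'' \emph{Quarterly Journal of Economics}, 101, 493--511.
\end{thebibliography}
\end{document}
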